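# One Step Suffices: On the Bit-Flip Bounds for the Expressivity of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kummer, Gansterer and Kriege bounded the number of bit flips needed to degrade the expressivity of a Graph Neural Network (GNN). They prove a node-level bound first and reach the graph level by repeating the node-level attack on pairs of nodes. We obtain both bounds in one step, without pairing nodes and without repetition. All Weisfeiler-Leman colors that occur unequally often in two graphs of equal order are sent to a single output, where the surpluses cancel. The argument applies to every layer and activation function and makes no use of injectivity. It also gives a sharper estimate: the number of such colors replaces the total difference of their multiplicities. An example attains this estimate exactly.

## 1 INTRODUCTION

A Graph Neural Network (GNN) can assign two nodes or graphs to different classes only if it computes different representations for them. For message-passing GNNs, this expressivity is limited by the Weisfeiler-Leman test (1-WL), and suitable weights reach the limit (Morris et al., 2019; Xu et al., 2019). A bit-flip attack (BFA) corrupts the stored weights, which raises the question of how many flips a GNN can withstand before it falls below 1-WL.

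Kummer et al. (2025a, Theorems 1 and 2) give two upper bounds for a layer with $m$ outputs and $b$-bit weights. If the relevant inputs differ in at most $d$ coordinates, then $\mathcal O(d\cdot m\cdot b)$ flips suffice at the node level and $\mathcal O(e\cdot d\cdot m\cdot b)$ at the graph level. Here $e$ measures the difference between the color multisets of two graphs. This note gives one direct proof of both.

**Related Work** Rakin et al. (2019) developed a gradient-guided BFA on quantized convolutional networks, and Kummer et al. (2024) designed one aimed at the injectivity of GNN layers. The only earlier proof of the two bounds that we know is that of Kummer et al. (2025a). It makes two nodes collide by zeroing the weights that read the coordinates in which their inputs differ. We take the idea of zeroing columns from there. In the setting of pruning, Kummer et al. (2025b, Lemma 3.5) observe that a first-layer mask can permanently identify graphs that differ only in their features.

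**Contribution** The original graph-level proof bounds the number of differing embeddings, applies the node-level theorem to one pair of nodes, and repeats. Written out in full, it must choose a suitable pairing of the nodes, bound the number of repetitions, and check that later steps preserve earlier collisions. Our proof needs none of this. We specify the columns once and never decide which node of one graph corresponds to which node of the other. Equality of the multiplicities follows from equality of the orders.

The original argument is already short, and for a single pair of nodes our attack coincides with it. The simplification therefore lies at the graph level, where it also improves the bound. The ingredient we retain cannot be avoided: on some instances, every attack that merges two given graphs must zero the same columns (Section 2.3).

### 1.1 Preliminaries

Let $D$ be a finite set of finite node-labeled graphs and $V_\cup(D)$ the disjoint union of their node sets. We write $N(v)$ for the neighborhood of $v$, $\{\!\{\dots\}\!\}$ for a multiset, and $\|\mathbf x\|_0$ for the number of non-zero coordinates of $\mathbf x$.

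**The Weisfeiler-Leman Algorithm** The color $c^{(0)}(v)$ is the label of $v$. For $t\ge1$, put
$$c^{(t)}(v)=\Big(c^{(t-1)}(v),\ \{\!\{c^{(t-1)}(u)\mid u\in N(v)\}\!\}\Big).$$
The *WL difference* $\Delta_{WL}(G,H,t)$ is the size of the symmetric difference of the multisets of colors of $G$ and $H$ in iteration $t$. A color belongs to this symmetric difference exactly when it occurs unequally often in $G$ and $H$.

**Graph Neural Networks** A GNN $\Phi^{(k)}$ starts from features $\mathbf h_v^{(0)}$ that encode the labels. For $1\le j\le k$ it computes
$$\mathbf h_v^{(j)}=\mathrm{MLP}^{(j)}\Big(\mathrm{Agg}^{(j)}\big(\mathbf h_v^{(j-1)},\{\!\{\mathbf h_u^{(j-1)}\mid u\in N(v)\}\!\}\big)\Big).\tag{1}$$
The aggregation rule is arbitrary. Examples are the sum $\mathbf h_v+\sum_u\mathbf h_u$ and the rule $(1+\epsilon)\mathbf h_v+\sum_u\mathbf h_u$ of Xu et al. (2019). *Layer* $(j,i)$ is the $i$th layer $\sigma\circ\mathbf W^{(j,i)}$ of the multi-layer perceptron $\mathrm{MLP}^{(j)}$. Its weight matrix has $m_{j,i}$ rows, and $\sigma$ is any activation function.

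We fix a layer $(j,i)$ and denote its input at node $v$ by $\mathbf x_v$. From now on, *color* means color in iteration $j$. Nodes of the same color have the same input (Morris et al., 2019; Xu et al., 2019). Indeed, by induction on $j$, the color $c^{(j)}(v)$ determines both arguments of $\mathrm{Agg}^{(j)}$ in (1), and hence everything computed from them. We may therefore write $\mathbf x_c$ for the input belonging to a color $c$.

**Bit Flips** As in the theory of Kummer et al. (2025a), arithmetic is exact, each weight occupies $b$ bits, and zero is representable. Zeroing a column of $\mathbf W^{(j,i)}$ thus takes at most $m_{j,i}\cdot b$ flips. An *attack* replaces $\mathbf W^{(j,i)}$ by a matrix $\mathbf W'$. It leaves the inputs $\mathbf x_v$ unchanged, because they are computed earlier.

## 2 BIT FLIPS AND EXPRESSIVITY

We first say what an attack has to achieve, then bound its cost for two sets of nodes, and finally specialize to single nodes and whole graphs. The proofs are in Appendix A.

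**Definition 1 (Merging).** An attack *merges* $A,B\subseteq V_\cup(D)$ if
$$\{\!\{\sigma(\mathbf W'\mathbf x_u)\mid u\in A\}\!\}=\{\!\{\sigma(\mathbf W'\mathbf x_v)\mid v\in B\}\!\}.$$

Merging covers both senses in which Kummer et al. (2025a) speak of lost expressivity.

1. Their *maximally expressive* GNNs are required to have layers that are injective on the inputs arising from $D$. If the clean layer distinguishes $A$ from $B$, the two input multisets differ. A layer that merges them is then not injective, so the attacked GNN is not maximally expressive.
2. The rest of $\mathrm{MLP}^{(j)}$ acts on each node separately, so merged sets receive the same multiset of embeddings $\mathbf h^{(j)}$. For $j=k$, every permutation-invariant readout of the final embeddings returns the same value on both.

Neither their theorems nor ours assert that the final outputs agree when further message passing follows the attack, or when the readout also uses earlier layers.

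Call a color *unbalanced* for $A$ and $B$ if it occurs unequally often in them.

**Theorem 1 (Merging bound).** *Let $A,B\subseteq V_\cup(D)$ have equal size and $r>0$ unbalanced colors, and let $d=\max_{u\in A,\,v\in B}\|\mathbf x_u-\mathbf x_v\|_0$. Then $A$ and $B$ can be merged by at most*
$$(r-1)\cdot d\cdot m_{j,i}\cdot b$$
*bit flips in $\mathbf W^{(j,i)}$.*

The attack zeroes the columns that can tell unbalanced colors apart. The two sets can then differ in the multiplicity of at most one output, and equal size rules this out.

### 2.1 Node Level Expressivity

Two nodes of different colors give $r=2$. This yields Theorem 1 of Kummer et al. (2025a) for every GNN of the form (1), maximally expressive or not.

**Corollary 1 (Node-level upper bound).** *Let $d_{j,i}=\max_{u,v\in V_\cup(D)}\|\mathbf x_u-\mathbf x_v\|_0$. Any two nodes that 1-WL distinguishes in iteration $j$ can be merged by at most $d_{j,i}\cdot m_{j,i}\cdot b$ bit flips in $\mathbf W^{(j,i)}$.*

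### 2.2 Graph Level Expressivity

For graphs, we take $A$ and $B$ to be the entire node sets.

**Corollary 2 (Graph-level upper bound).** *Let $G,H\in D$ have equal order and $e_j=\Delta_{WL}(G,H,j)>0$. Let $r$ be the number of their unbalanced colors, and let $d_{j,i}=\max_{u\in V(G),\,v\in V(H)}\|\mathbf x_u-\mathbf x_v\|_0$. Then $V(G)$ and $V(H)$ can be merged by at most*
$$(r-1)\cdot d_{j,i}\cdot m_{j,i}\cdot b\ \le\ e_j\cdot d_{j,i}\cdot m_{j,i}\cdot b$$
*bit flips in $\mathbf W^{(j,i)}$.*

Theorem 2 of Kummer et al. (2025a) is the case in which $\Phi^{(k)}$ is maximally expressive and $G,H$ maximize the WL difference among pairs of equal order. If that maximum is zero, there is no distinction to destroy.

### 2.3 Special Cases

Two families of examples show how the new estimate behaves. Neither is needed for the results above.

**Regular Graphs** Let $G$ and $H$ be uniformly labeled regular graphs of order $N$ with different degrees. Each has a single color, so $r-1=1$, whereas $e_j=2N$. The improvement in Corollary 2 can therefore be arbitrarily large.

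**Integer Weights** For quantized networks, the estimate is exact in the worst case.

**Proposition 1 (Matching lower bound).** *Let $N,d\ge1$, $b\ge2$ and $m\ge n\ge\max(2,Nd)$. Let $\sigma$ be injective, and let weights be stored as $b$-bit two's complement integers. There are graphs $G,H$ of order $N$ and a GNN consisting of one $m\times n$ layer, injective on its inputs, such that $r=N+1$, $e_1=2N$, $d_{1,1}=d$, and every attack merging $V(G)$ and $V(H)$ flips at least $N\cdot d\cdot m\cdot b$ bits.*

Thus Theorem 1 is attained for every $r\ge2$, and the case $N=1$ attains Corollary 1. This is a statement about the worst case, and particular networks may fail after far fewer flips.

## 3 CONCLUSION

Both bit-flip bounds follow from one observation: two node sets of equal size become indistinguishable once their unbalanced colors share an output. The resulting cost bound depends on how many colors are unbalanced, not on the size of the imbalance, and it cannot be lowered without further assumptions on the inputs, weights or number format.

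## A PROOFS

**Proof of Theorem 1** Let $S$ be the set of coordinates in which the inputs of the unbalanced colors do not all agree, and zero the columns of $\mathbf W^{(j,i)}$ indexed by $S$. All unbalanced colors now have the same output $\mathbf y$. Every other output comes only from balanced colors, so it occurs equally often in $A$ and $B$. Since $|A|=|B|$, so does $\mathbf y$.

To count the columns, choose a color $p$ that is more frequent in $A$ and a color $q$ that is more frequent in $B$. Both exist because $|A|=|B|$ and $r>0$. The inputs $\mathbf x_p$ and $\mathbf x_q$ disagree in at most $d$ coordinates. Each of the other $r-2$ unbalanced colors contributes at most $d$ further coordinates to $S$, since its input differs in at most $d$ places from $\mathbf x_q$ (if the color occurs in $A$) or from $\mathbf x_p$ (if it occurs in $B$). Hence $|S|\le(r-1)d$, and each column costs at most $m_{j,i}\cdot b$ flips. ∎

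**Proof of Corollary 1** For nodes $u,v$ of different colors, apply Theorem 1 to $A=\{u\}$ and $B=\{v\}$. Here $r=2$ and $d\le d_{j,i}$. ∎

**Proof of Corollary 2** Apply Theorem 1 to $A=V(G)$ and $B=V(H)$. The unbalanced colors are those in the symmetric difference, so $0<r\le e_j$. ∎

**Proof of Proposition 1** Fix $N$ disjoint blocks of $d$ coordinates in $\mathbb R^n$. For $1\le s\le N$, let $\mathbf z_s$ equal $s\cdot(1,2^b,\dots,2^{(d-1)b})$ on block $s$ and zero elsewhere. Let $G$ consist of isolated nodes with features $\mathbf z_1,\dots,\mathbf z_N$, and $H$ of $N$ isolated nodes with feature $\mathbf 0$, the features serving as labels. Under sum aggregation the inputs equal the features, so $r=N+1$, $e_1=2N$ and $d_{1,1}=d$. Set every weight to $-1$, which is stored as $b$ ones. The layer is injective on the inputs because their coordinate sums are distinct.

Suppose that $\mathbf W'$ merges the graphs. Every node of $H$ has output $\sigma(\mathbf 0)$, so injectivity of $\sigma$ gives $\mathbf W'\mathbf z_s=\mathbf 0$ for all $s$. The entries $w_0,\dots,w_{d-1}$ of any row of $\mathbf W'$ in any block therefore satisfy
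$$\sum_{t=0}^{d-1}w_t\,2^{tb}=0.$$
These are integers with $|w_t|<2^b$. Reducing modulo $2^b$ gives $w_0=0$, and dividing by $2^b$ and continuing gives $w_t=0$ for all $t$. Thus all $Nd$ columns in the blocks have been zeroed, which requires flipping all $b$ bits of each of their $N\cdot d\cdot m$ weights. ∎
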